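# The Exponential Cost of Horn Non-Clausal Form for Semantically Horn Possibilistic Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Imaz showed that unit-resolution computes the inconsistency degree of possibilistic Horn Non-Clausal (Horn-NC) bases in polynomial time, and that this class contains every base that distributivity turns into a Horn base. We determine the worst-case cost of bringing into the class the *semantically Horn* bases, whose formulas are only logically equivalent to Horn formulas.

*Firstly*, for bases of size $s$ the cost is $2^{\Theta(s)}$. The lower bound is unconditional. It allows fresh propositions, shared sub-formulas and arbitrary weights, and asks only that inconsistency degrees be preserved when facts are added. The hard bases are obtained by the probabilistic method.

*Secondly*, approximation does not help. For these bases and a suitable distribution of facts, every Horn-NC base of size $2^{o(s)}$ gives the inconsistency degree with mean error at least $1/2-2^{-\Omega(s)}$. The constant answer $1/2$ has error $1/2$.

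*Thirdly*, each hard base is one disjunction of a 2-DNF and a 3-CNF. If either width is lowered, equivalent Horn-NC formulas of polynomial size always exist.

**Keywords:** Possibilistic Logic; Horn; Non-Clausal; Succinctness; Knowledge Compilation; Unit-Resolution; Lower Bounds.

## 1 Introduction

Non-clausal (NC) reasoning avoids the blow-up caused by translating a knowledge base into clauses. Imaz [1, 2] identified a Horn fragment for it: a formula is Horn-NC when each of its disjunctions has at most one disjunct containing a positive literal. The corresponding class $\overline{\mathcal H}_\Sigma$ of possibilistic bases is tractable by a unit-resolution calculus $\mathcal{UR}_\Sigma$.

Two results of [1] describe the reach of this class. It has the same expressive power as the Horn class, and it contains all bases whose clausal form, obtained by distributivity, is Horn. The natural strengthening would join the two: every NC base that *expresses* Horn knowledge should have a Horn-NC form of comparable size. Such a base could then be rewritten once and queried efficiently as facts arrive.

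For clausal bases this is true. For NC bases, the best obstructions we know of follow from separations between monotone and general circuits [10]. For size $s$, they give a quasi-polynomial blow-up at constant depth and $2^{2^{\Omega(\sqrt{\log s})}}$ at arbitrary depth (see Section 8). We show that the true blow-up is as large as it could be, up to the constant in the exponent, already at depth three.

**Firstly**, we obtain semantically Horn formulas of size $O(k)$,
$$\varphi_k=(\vee\ \ \Delta_k\ \ \Gamma_k),\qquad \Delta_k\text{ a negative 2-DNF},\quad \Gamma_k\text{ a 3-CNF},$$
such that every Horn-NC encoding of $\{\langle\varphi_k:1\rangle\}$ has size $2^{\Omega(k)}$. The models of $\Gamma_k$ form a code in which any two words clash, and $\Delta_k$ accepts whatever contains a clash. This makes the models of $\varphi_k$ closed under intersection, however hard $\Gamma_k$ is.

**Secondly**, the bound survives two relaxations. Horn-NC bases of size $2^{o(k)}$, including the renamable ones proposed in [1], cannot approximate the inconsistency degree under random facts appreciably better than a constant does. Moreover, $\mathcal{UR}_\Sigma$ misses almost all the resulting inconsistencies on any NC encoding of that size, whether Horn-NC or not.

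**Thirdly**, we classify the semantically Horn disjunctions of an $m$-DNF and an $m'$-CNF. Their Horn-NC size is polynomial if $m=1$ or $m'\le2$, and is $2^{\Theta(s)}$ in the worst case otherwise. For all widths it is polynomial when the models are closed downwards. So the gap in this shape comes from closure under intersection and has no counterpart for monotone functions.

Sections 2 and 3 give background. Section 4 states the upper bounds, Section 5 presents the hard bases and the main theorem, and Section 6 illustrates them. Section 7 proves the lower bounds. Sections 8 and 9 discuss related work and conclude. Section 10 proves the statements of Section 4.

## 2 Propositional Non-Clausal Logic

**Definition 2.1.** NC formulas are built from literals by conjunctions $\{\wedge\ \varphi_1\dots\varphi_j\}$ and disjunctions $(\vee\ \varphi_1\dots\varphi_j)$, with $\top=\{\wedge\}$ and $\bot=(\vee)$. We also use infix notation. Formulas may be stored as directed acyclic graphs, and their *size* is the number of nodes and arcs.

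Our lower bounds hold against such graphs. The hard formulas and the translations of Section 4 are trees. An $m$-DNF is a disjunction of conjunctions of at most $m$ literals, and an $m$-CNF is a conjunction of clauses of at most $m$ literals.

**Definition 2.2** ([1, 2]). A formula is *negative* if it has no positive literal. It is *Horn-NC* if each of its disjunctions has at most one non-negative disjunct.

A set of formulas is *renamable Horn-NC* if exchanging $P$ and $\neg P$, for all $P$ in some set of propositions, makes all its members Horn-NC.

## 3 Necessity-Valued Possibilistic Logic

A *base* $\Sigma$ is a finite set of pairs $\langle\varphi:\alpha\rangle$, with $\varphi$ an NC formula and $\alpha\in(0,1]$; see [5]. Its size is that of the graph holding its formulas, plus the number of pairs. The cut $\Sigma_{\ge\alpha}$ consists of the formulas of weight at least $\alpha$, and
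$$\mathrm{Inc}(\Sigma)=\max\{\alpha\mid\Sigma_{\ge\alpha}\text{ is inconsistent}\},$$
with $\max\emptyset=0$. A base is (renamable) Horn-NC if its set of formulas is.

**Definition 3.1.** *Evidence* is a set $E$ of facts $\langle P:1\rangle$, each $P$ being a proposition. A base $\Sigma'$ *encodes* $\Sigma$ if
$$\mathrm{Inc}(\Sigma'\cup E)=\mathrm{Inc}(\Sigma\cup E)$$
for all evidence $E$ over the propositions of $\Sigma$.

This is a weak demand. Equivalent bases meet it. So does any $\Sigma'$ whose cuts become equivalent to those of $\Sigma$ once its fresh propositions are existentially quantified.

Ignoring weights, the rules of the calculus $\mathcal{UR}_\Sigma$ of [1] act as follows.

- The rules $UR_\Sigma$ and $UR_P$ use a literal $\ell$ that is a derived formula or a top-level conjunct of one. They delete, at any depth, a disjunct that is $\neg\ell$ or a nest of conjunctions with $\neg\ell$ as a conjunct.
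- The simplification rules delete a disjunct $\bot$, replace a conjunction having a conjunct $\bot$ by $\bot$, remove a unary connective, or merge two nested equal connectives.
- *MinD* splits a conjunction into its conjuncts, and *MaxN* changes only weights.

## 4 The Semantically Horn Bases

We identify an interpretation with the set of propositions it makes true. The proofs for this section are in Section 10.

**Definition 4.1.** A formula is *semantically Horn* if it is equivalent to a conjunction of Horn clauses. Equivalently, its models are closed under intersection [3, 4]. A base is semantically Horn if all its formulas are.

**Proposition 4.2.** A semantically Horn base of size $s$ is equivalent to a Horn clausal base of size $O(s^22^s)$.

**Theorem 4.3.** Let $\varphi=(\vee\ \Delta\ \Gamma)$ be semantically Horn and of size $s$, with $\Delta$ a DNF and $\Gamma$ a CNF. Then $\varphi$ is equivalent to a Horn-NC formula of size $O(s^3)$ in each of these cases:

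1. $\Delta$ is a 1-DNF;
2. $\Gamma$ is a 2-CNF;
3. every subset of a model of $\varphi$ is a model of $\varphi$.

## 5 The Hard Bases $\Sigma_k$

### 5.1 A Code Whose Words Clash

Let $\Omega=\{0,+1,-1\}^n$, where $0$ means "undefined". Write $z\preceq z'$ if $z'$ agrees with $z$ wherever $z$ is nonzero. Two words *clash* if they have opposite nonzero entries in some coordinate. Throughout, $y$ is uniform on $\{\pm1\}^n$.

**Definition 5.1.** A random word $c\in\Omega$ is *$(p,D)$-uniform* if any $D$ of its coordinates are independent, and each coordinate takes the values $0,+1,-1$ with probabilities $1-p,\ p/2,\ p/2$.

**Lemma 5.2.** Fix $p=2^{-a}$ with $a\ge1$ an integer. There is $\gamma\in(0,1)$ such that, for all large $k$ and $n=4k/p^2$, some map $c:\{0,1\}^k\to\Omega$ has these properties:

1. for uniform $u$, the word $c(u)$ is $(p,\lfloor\gamma k\rfloor)$-uniform;
2. $c(u)$ and $c(u')$ clash whenever $u\ne u'$;
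3. $\Pr_y[\,c(u)\preceq y\text{ for some }u\,]\le2^{-k}$;
4. a circuit with $O(k)$ gates of fan-in at most two computes from $u$ the $2n$ bits $[c(u)_i\ne\sigma]$, for $i\le n$ and $\sigma=\pm1$.

The proof is in Section 7.1. We apply the lemma with the absolute constant $p$ of Lemma 7.2.

### 5.2 Definition of $\Sigma_k$

Take one proposition for each input and each gate of the circuit in item 4, and name the $2n$ output gates $P_i^\sigma$. Let $\Gamma_k$ be the 3-CNF saying that every gate has the correct value. It has exactly one model $\omega_u$ for each input $u$. Put
$$\Delta_k=\big(\vee\ \ \{\wedge\ \neg P_1^+\ \neg P_1^-\}\ \dots\ \{\wedge\ \neg P_n^+\ \neg P_n^-\}\big),$$
$$\varphi_k=(\vee\ \Delta_k\ \Gamma_k),\qquad\Sigma_k=\{\langle\varphi_k:1\rangle\}.$$
Each $z\in\Omega$ determines the evidence $E_z=\{\langle P_i^\sigma:1\rangle\mid z_i\ne\sigma\}$.

**Proposition 5.3.** The base $\Sigma_k$ has size $O(k)$ and is semantically Horn. Moreover, $\mathrm{Inc}(\Sigma_k\cup E_z)$ is $0$ if $c(u)\preceq z$ for some $u$, and is $1$ otherwise.

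*Proof.* The size bound follows from $n=O(k)$ and item 4.

Take two distinct models of $\varphi_k$. If one satisfies the negative formula $\Delta_k$, so does their intersection. Otherwise they are $\omega_u$ and $\omega_{u'}$ with $u\ne u'$. The words $c(u)$ and $c(u')$ clash at some $i$, so $P_i^+$ is false in one model and $P_i^-$ in the other. Again the intersection satisfies $\Delta_k$.

For every $i$, the evidence $E_z$ asserts $P_i^+$ or $P_i^-$, so it falsifies $\Delta_k$. Finally, $\omega_u$ satisfies $E_z$ exactly when $c(u)_i=\sigma$ implies $z_i=\sigma$ for all $i,\sigma$, that is, when $c(u)\preceq z$. ∎

### 5.3 Properties of $\Sigma_k$

Define random evidence $E=E_z$ as follows. With probability $1/2$ take $z=c(u)$ for uniform $u$, and otherwise take $z=y$. By Lemma 5.2 and Proposition 5.3, $\Sigma_k\cup E$ is inconsistent with probability at least $1/2-2^{-k}$.

**Theorem 5.4.** There is $\delta>0$ such that the following holds for all large $k$. Let $\Sigma'$ be an NC base of size at most $2^{\delta k}$, with any propositions and any weights.

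1. If $\Sigma'$ is Horn-NC or renamable Horn-NC, then
$$\mathbb E\,\big|\mathrm{Inc}(\Sigma'\cup E)-\mathrm{Inc}(\Sigma_k\cup E)\big|\ \ge\ \tfrac12-2^{-\delta k}.$$
2. If $\Sigma'\cup E_z$ is consistent whenever $\Sigma_k\cup E_z$ is, then $\mathcal{UR}_\Sigma$ derives an empty clause from $\Sigma'\cup E$ with probability at most $2^{-\delta k}$.

The proof is in Section 7. The constant $1/2$ is optimal, because the base $\{\langle\bot:1/2\rangle\}$ attains it.

**Corollary 5.5.** Over semantically Horn bases of size at most $s$, the worst-case size of a smallest Horn-NC encoding is $2^{\Theta(s)}$.

*Proof.* An encoding has error zero. Apply Theorem 5.4(1) with $k=\Theta(s)$, and Proposition 4.2. ∎

**Corollary 5.6.** Fix $m,m'\ge1$. Consider bases $\{\langle\varphi:1\rangle\}$ of size at most $s$, where $\varphi$ is a semantically Horn disjunction of an $m$-DNF and an $m'$-CNF. The worst-case size of a smallest Horn-NC encoding is $O(s^3)$ if $m=1$ or $m'\le2$, and is $2^{\Theta(s)}$ otherwise.

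*Proof.* Combine Theorem 4.3, Theorem 5.4(1) and Proposition 4.2. ∎

## 6 Illustrative Examples

**Example 6.1.** The formula $(\vee\ \{\wedge\ P\ \neg Q\}\ \{\wedge\ \neg P\ Q\}\ \{\wedge\ \neg P\ \neg Q\})$ has two non-negative disjuncts, so it is not Horn-NC. It is semantically Horn, being equivalent to $(\vee\ \neg P\ \neg Q)$.

**Example 6.2.** The words $(+,-,0)$, $(0,+,-)$ and $(-,0,+)$ clash pairwise. Let $\Gamma$ have the three models whose sets of false propositions are
$$\{P_1^+,P_2^-\},\qquad\{P_2^+,P_3^-\},\qquad\{P_1^-,P_3^+\},$$
and let $\Delta$ be as in Section 5.2 with $n=3$.

- The intersection of the first two models falsifies $P_2^+$ and $P_2^-$, so it satisfies $\Delta$. The other pairs behave alike. Hence $(\vee\ \Delta\ \Gamma)$ is semantically Horn, although $\Gamma$ is not.
- The word $(+,-,+)$ extends the first code word, so its evidence gives degree $0$.
- The word $(+,+,+)$ extends no code word, so its evidence gives degree $1$.

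## 7 Proofs of the Lower Bounds

We construct the code, simulate unit-resolution by circuits without negation, and show that small circuits of this kind cannot separate code words from random total words.

### 7.1 Existence of the Code

We use the following theorem of Druk and Ishai [6], which builds on [7].

*For each fixed integer $m\ge1$ and all $k$, there is a random matrix $A\in\mathbb F_2^{mk\times k}$ such that $Au$ is uniform for every $u\ne0$, and every possible map $u\mapsto Au$ has a circuit of $O(k)$ gates of fan-in two.*

*Proof of Lemma 5.2.* Take such an $A$ with $(a+1)n$ rows, and an independent uniform vector $e$ of that length. Cut $Au+e$ into $n$ blocks of $a+1$ bits. If the first $a$ bits of block $i$ are zero, let $c(u)_i$ be $+1$ or $-1$ according to its last bit. Otherwise let $c(u)_i=0$. Item 4 always holds.

*Item 1.* For $\xi\ne0$ and $u\ne0$, the bit $\xi^{\mathsf T}Au$ is uniform. So all nontrivial Fourier coefficients of the law of $\xi^{\mathsf T}A$ vanish, and $\Pr[\xi^{\mathsf T}A=0]=2^{-k}$. Put $D=\lfloor\gamma k\rfloor$. For small $\gamma$, the number of vectors $\xi$ supported on at most $D$ blocks is at most $\binom nD2^{(a+1)D}\le2^{k/2}$. Thus, with probability at least $1-2^{-k/2}$, the rows of any $D$ blocks are linearly independent. This gives item 1.

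*Item 2.* For $u\ne u'$, the vectors $Au+e$ and $Au'+e$ are independent and uniform. The two words fail to clash with probability $(1-p^2/2)^n\le\exp(-2k)$. So item 2 fails with probability at most $4^k\exp(-2k)$.

*Item 3.* The mean over $(A,e)$ of the probability in item 3 is at most $2^k(1-p/2)^n\le2^k\exp(-4k)$. By Markov's inequality, item 3 fails with probability at most $4^k\exp(-4k)$.

The three failure probabilities tend to zero. ∎

### 7.2 From Unit-Resolution to Circuits

Let $\Psi$ be a set of NC formulas of size $S$, and let the facts be chosen among $2n$ given propositions. Give the graph one leaf for each literal over the propositions involved. Mark nodes with $\mathsf T$ and $\mathsf F$ by the following rules until nothing changes.

- Each formula of $\Psi$ and each fact gets $\mathsf T$.
- If a literal has $\mathsf T$, its complement gets $\mathsf F$.
- A conjunction gets $\mathsf F$ if some conjunct has $\mathsf F$. If it has $\mathsf T$, all its conjuncts get $\mathsf T$.
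- A disjunction gets $\mathsf F$ if all its disjuncts have $\mathsf F$. If it has $\mathsf T$ and all disjuncts other than the $j$-th have $\mathsf F$, the $j$-th gets $\mathsf T$.

A *conflict* is a node with both marks.

**Lemma 7.1.**

1. If there is a conflict, then $\Psi$ is inconsistent with the facts.
2. The converse holds if $\Psi$ is Horn-NC or renamable Horn-NC.
3. If $\mathcal{UR}_\Sigma$ derives an empty clause from $\Psi$ and the facts, under any weights, then there is a conflict.
4. The existence of a conflict is computed from the indicators of the facts by a monotone circuit of size $O((S+n)^3)$.

*Proof.* (1) In any model of $\Psi$ and the facts, nodes with $\mathsf T$ are true and nodes with $\mathsf F$ are false.

(2) The rules are invariant under renaming, and renamed facts are literals, hence Horn-NC. So assume that all formulas are Horn-NC and that there is no conflict. Make $P$ true exactly when it has $\mathsf T$. By induction, every negative sub-formula without $\mathsf F$ is true.

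A second induction shows that every node with $\mathsf T$ is true. Literals and conjunctions are immediate. A disjunction with $\mathsf T$ has a disjunct without $\mathsf F$. If some such disjunct is negative, it is true. Otherwise the only disjunct without $\mathsf F$ is the non-negative one, which therefore has $\mathsf T$ and is true.

(3) Suppose there is no conflict. We define two properties of arbitrary formulas.

- A formula is *dead* if it is a literal with $\mathsf F$, a conjunction with a dead conjunct, or a disjunction whose disjuncts are all dead.
- A formula is *safe* if it is a literal with $\mathsf T$, a conjunction of safe formulas, or a disjunction having either a safe disjunct or two disjuncts that are not dead.

By induction, safe formulas are not dead, the nodes with $\mathsf F$ are exactly the dead nodes, and all nodes with $\mathsf T$ are safe. In particular all initial formulas are safe.

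When applied to safe premises, unit-resolution uses a literal with $\mathsf T$ and so deletes a dead disjunct. This deletion, like each simplification rule, replaces a sub-formula by one that is dead exactly if the old one was, and safe if the old one was. Such a replacement preserves safety of the whole formula. *MinD* and *MaxN* preserve safety too. Hence the dead formula $\bot$ is never derived.

(4) There are $O(S+n)$ possible marks, so that many rounds suffice. Each round is a monotone circuit of size $O((S+n)^2)$. ∎

### 7.3 Sparse Words Against Total Words

A *positive circuit* on $\Omega$ has binary $\wedge$ and $\vee$ gates. Its inputs are constants and tests $[z_i=\sigma]$ with $\sigma=\pm1$.

**Lemma 7.2.** There are absolute constants $p=2^{-a}$ and $\eta\in(0,1)$ with the following property. For all large $D$, all $n\ge D$, every $(p,D)$-uniform word $c$ and every positive circuit $f$ with $S$ nodes,
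$$\Pr[f(y)=0]\ \le\ \Pr[f(c)=0]+S\,2^{-\eta D}.$$

The proof occupies the rest of this subsection. We attach a number $M$ to the pair formed by the words a gate accepts and the total words it rejects. This number is tiny at the inputs and is subadditive at gates. Discarding exponentially few words undoes each doubling (Lemma 7.4).

#### Analytic tools

A function on a product space has *degree at most $d$* if it is a sum of functions of at most $d$ coordinates each. Write $F^{\le d}$ for the orthogonal projection of $F$ on these functions, and $F^{>d}=F-F^{\le d}$. Let $(\xi_i,\zeta_i)$, $i\le n$, be independent pairs of finitely valued random variables. We use three standard facts [8, Chapters 8–10].

**(A)** The map $F\mapsto\mathbb E[F(\xi)\mid\zeta]$ does not increase degree. If in each coordinate it multiplies the $L^2$ norm of mean-zero functions by at most $\rho\le1$, then $\|\mathbb E[F^{>d}(\xi)\mid\zeta]\|_2\le\rho^d\|F\|_2$.

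**(B)** Let $m\ge2$. If $\|\mathbb E[F(\xi_i)\mid\zeta_i]\|_m\le\|F(\xi_i)\|_2$ for every $i$ and every one-coordinate function $F$, then $\|\mathbb E[F(\xi)\mid\zeta]\|_m\le\|F(\xi)\|_2$ for all $F$.

**(C)** For every $\lambda>0$ there is $K(\lambda)\ge2$ such that, if each possible value of each coordinate has probability at least $\lambda$, then $\|F\|_4\le K(\lambda)^d\|F\|_2$ for all $F$ of degree at most $d$.

**Lemma 7.3.** Let $\xi\in\{0,\pm1\}$ be symmetric and nonzero with probability $\theta'$. Obtain $\zeta$ by independently replacing $\xi$ with $0$, so that $\zeta$ is nonzero with probability $\theta\le1/2$. Let $m\ge2$ be even, and put $\kappa=(2\theta)^{1/m}\sqrt{2/\theta'}$.

1. If $\mathbb Eg(\xi)=0$, then $\|\mathbb E[g(\xi)\mid\zeta]\|_m\le\kappa\|g\|_2$.
2. If $\kappa\le2^{-m/2}$, then $\|\mathbb E[F(\xi)\mid\zeta]\|_m\le\|F\|_2$ for all $F$.

*Proof.* Put $Z=\mathbb E[g(\xi)\mid\zeta]$ and $\nu=\|g\|_2$. When $\zeta\ne0$ we have $|Z|=|g(\zeta)|\le\nu\sqrt{2/\theta'}$. Since $\mathbb EZ=0$, the value of $|Z|$ at $\zeta=0$ is at most $\theta/(1-\theta)$ times this bound. Hence $\mathbb EZ^m\le2\theta\,(2/\theta')^{m/2}\nu^m$, which is (1).

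For (2), write $F=\mu+g$ with $\mu=\mathbb EF$. Then
$$\mathbb E(\mu+Z)^m\le\mu^m+2^{-m}\sum_{j=2}^m\binom mj|\mu|^{m-j}\nu^j\le\mu^m+\max(\mu^{m-2}\nu^2,\nu^m)\le(\mu^2+\nu^2)^{m/2}.\qquad∎$$

#### The coupling and the constants

Choose absolute constants in this order:

- $r\in(0,1/2]$ with $(2r)^{1/96}\sqrt2\le2^{-48}$;
- $q\in(0,r/2]$ with $(2q)^{1/24}\cdot2/\sqrt r\le2^{-12}$;
- $K=K(q/2)$ from (C), and $L=\lceil448\log_2(2K)\rceil$;
- $p=2^{-a}\le q/2$ with $2\sqrt{p/q}\le(2K)^{-896}$.

For $D\ge2+48L$, put
$$d=\Big\lfloor\frac D{2+48L}\Big\rfloor,\qquad d'=Ld,\qquad\varepsilon=(2K)^{-4d},\qquad\tau=\varepsilon^{56}.$$
Then $d+24d'\le D/2$, $\ \varepsilon\le1/256$, $\ K^{2d}\sqrt\varepsilon\le1/2$ and $2^{-d'}\le\tau^2$.

Let $t_1,\dots,t_n$ be uniform on $[0,1]$, independent of each other and of $y$. Set
$$x_i=y_i\,[t_i\le p],\qquad w_i=y_i\,[t_i\le q],\qquad v_i=y_i\,[t_i\le r].$$
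Then $x\preceq w\preceq v\preceq y$ is a Markov chain with independent coordinates. Functions of degree at most $D$ have the same mean at $c$ as at $x$. Fact (C) applies with the constant $K$ both to the law of $w$ and to its law given $y$.

For a function $H$ on $\Omega$, write $\overline H(z)=\mathbb E[H(w)\mid x=z]$. Lemma 7.3, with (A) and (B), gives for all functions $F,H$ and all $z\in\Omega$:
$$\|\mathbb E[F(y)\mid v]\|_{96}\le\|F(y)\|_2,\qquad\|\mathbb E[F^{>d'}(y)\mid v]\|_2\le\tau^2\|F(y)\|_2,\tag{1}$$
$$\mathbb E\big[\,\mathbb E[F(v)\mid w]^{24}\ \big|\ x=z\big]\le\mathbb E[F(v)^2\mid x=z]^{12},\tag{2}$$
$$\|\overline{H^{>d}}(x)\|_2\le\tau^4\|H(w)\|_2.\tag{3}$$

For (1), take $(\theta,\theta',m)=(r,1,96)$; the $L^2$ contraction factor is then at most $1/2$. For (3), take $(p,q,2)$. For (2), condition on $x=z$. Coordinates with $z_i\ne0$ become constant, and the others have $\theta=\frac{q-p}{1-p}\le q$ and $\theta'=\frac{r-p}{1-p}\ge r/2$. Take $m=24$, and note that the conditioning does not change the law of $v$ given $w$.

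#### The measure $M$

For $X\subseteq\Omega$, let $h_X$ be the unique function of degree at most $d$ such that
$$\mathbb E[h_X(w)H(w)]=\mathbb E[1_X(c)\overline H(c)]\quad\text{for all }H\text{ of degree at most }d.$$
Norms of $h_X$ and $H$ are taken under the law of $w$. The map $X\mapsto h_X$ is additive on disjoint sets, and $h_\Omega=1$. Taking $H=h_X$, and using Cauchy–Schwarz with $\|\overline H(c)\|_2=\|\overline H(x)\|_2\le\|H\|_2$, we get
$$\|h_X\|_2\le\Pr[c\in X]^{1/2},\qquad\text{hence}\qquad\|h_X\|_4\le K^d.\tag{4}$$

For every $H$ of degree at most $D/2$,
$$\big|\mathbb E[h_X(w)H(w)]-\mathbb E[1_X(c)\overline H(c)]\big|\le\tau^4\|H\|_2.\tag{5}$$
Indeed, the left side equals $|\mathbb E[1_X(c)\overline{H^{>d}}(c)]|$. This is at most $\|\overline{H^{>d}}(c)\|_2=\|\overline{H^{>d}}(x)\|_2$, and (3) applies.

For $X\subseteq\Omega$ and $Y\subseteq\{\pm1\}^n$, define
$$M(X,Y)=\max_{X'\subseteq X}\ \|1_Y(y)\,h_{X'}(w)\|_2 .$$
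In each argument, $M$ is monotone under inclusion and subadditive under union.

**Lemma 7.4.** If $M(X,Y)\le2\tau$, there are sets $B,B'$ with $\Pr[c\in B]\le2\varepsilon$ and $\Pr[y\in B']\le3\varepsilon$ such that $M(X\setminus B,\ Y\setminus B')\le\tau$.

*Proof.* Put
$$\beta(v)=\mathbb E[1_Y(y)\mid v],\qquad b(v)=\mathbb E[1_Y^{\le d'}(y)\mid v],\qquad G(w)=\mathbb E[b(v)^2\mid w].$$
The function $b$ has degree at most $d'$, and $G\ge0$ has degree at most $2d'$. By (1) and Jensen's inequality,
$$\|b\|_{96}\le1,\qquad\|b-\beta\|_2\le\tau^2,\qquad\|G\|_{48}\le1.$$

*Step 1: $G$ is small above most of $X$.* Since $0\le\beta\le1$, the Markov property gives
$$|\mathbb E[h_X(w)\beta(v)^2]|\le\mathbb E[\,|h_X(w)|\,1_Y(y)]\le2\tau.$$
By Hölder's inequality and (4),
$$|\mathbb E[h_X(b^2-\beta^2)]|\le\|h_X\|_4\,\|b-\beta\|_2\,\|b+\beta\|_4\le2K^d\tau^2\le\tau.$$
So $\mathbb E[h_XG]=\mathbb E[h_Xb^2]\le3\tau$, and (5) yields $\mathbb E[1_X(c)\overline G(c)]\le4\tau$. Here $\overline G(z)=\mathbb E[b^2\mid x=z]$.

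The function $z\mapsto\mathbb E[b^6\mid x=z]$ has degree at most $6d'\le D$, so its mean at $c$ is $\mathbb Eb^6\le1$. Let $B$ consist of the $z\in X$ for which
$$\mathbb E[b^2\mid x=z]>4\tau/\varepsilon\qquad\text{or}\qquad\mathbb E[b^6\mid x=z]>1/\varepsilon.$$
Markov's inequality gives $\Pr[c\in B]\le2\varepsilon$. For $z\in X\setminus B$, Cauchy–Schwarz gives $\mathbb E[b^4\mid x=z]\le2\sqrt\tau/\varepsilon=2\varepsilon^{27}$. Now (2) with $F=b^2$ gives
$$\overline{G^{24}}(z)\le(2\varepsilon^{27})^{12}\qquad(z\in X\setminus B).\tag{6}$$

*Step 2: $G$ is rarely small below most of $Y$.* Let $g(w)=\mathbb E[1_Y(y)\mid w]=\mathbb E[\beta\mid w]$. We have $G\ge\mathbb E[b\mid w]^2$. So $G<\varepsilon^4$ implies
$$g<2\varepsilon^2\qquad\text{or}\qquad|\mathbb E[b-\beta\mid w]|>\varepsilon^2.$$
The first event occurs together with $y\in Y$ with probability $\mathbb E[g\cdot[g<2\varepsilon^2]]\le2\varepsilon^2$. The second has probability at most $\tau^4/\varepsilon^4\le\varepsilon^2$. Therefore the set
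$$B'=\{y_0\in Y:\ \Pr[G(w)<\varepsilon^4\mid y=y_0]>\varepsilon\}$$
has probability at most $3\varepsilon$.

*Step 3: the improved bound.* Let $X'\subseteq X\setminus B$ and $h=h_{X'}$. The function $H=hG^{12}$ has degree at most $d+24d'\le D/2$, and $\|H\|_2\le\|h\|_4\|G\|_{48}^{12}\le K^d$. For $z\in X'$, Cauchy–Schwarz and (6) give
$$|\overline H(z)|\le(2\varepsilon^{27})^6\ \overline{h^2}(z)^{1/2}.$$
Also $\mathbb E\,\overline{h^2}(c)=\|h\|_2^2\le1$. Applying (5) to $X'$ and $H$, we obtain
$$\mathbb E[h^2G^{12}]\le64\varepsilon^{162}+\tau^4K^d\le65\varepsilon^{162}.\tag{7}$$

Condition on a value of $y$ in $Y\setminus B'$, and split according to whether $G\ge\varepsilon^4$. Cauchy–Schwarz and then (C) give
$$\begin{aligned}
\mathbb E[h^2\mid y]&\le\varepsilon^{-48}\,\mathbb E[h^2G^{12}\mid y]+\sqrt\varepsilon\ \mathbb E[h^4\mid y]^{1/2}\\
&\le\varepsilon^{-48}\,\mathbb E[h^2G^{12}\mid y]+\tfrac12\,\mathbb E[h^2\mid y].
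\end{aligned}$$
Move the last term to the left, average over $y$, and use (7):
$$\mathbb E[1_{Y\setminus B'}(y)\,h(w)^2]\le130\,\varepsilon^{114}\le\varepsilon^{112}=\tau^2.\qquad∎$$

*Proof of Lemma 7.2.* For a node $g$, let $X_g$ be the set of words of $\Omega$ that it accepts, and $Y_g$ the set of words of $\{\pm1\}^n$ that it rejects. We process the nodes in topological order. We enlarge two initially empty sets $B,B'$ so that every processed node satisfies
$$M(X_g\setminus B,\ Y_g\setminus B')\le\tau.$$
By monotonicity, later enlargements preserve this inequality.

- If $g$ is a constant, one of the two sets is empty and $M=0$.
- If $g=[z_i=\sigma]$, take $X'\subseteq X_g$ and $H(w)=h_{X'}(w)\,[w_i\ne\sigma]$. Then $\overline H$ vanishes on $X'$, so (5) gives $\|H\|_2^2=\mathbb E[h_{X'}H]\le\tau^4\|H\|_2$. Since $y\in Y_g$ implies $w_i\ne\sigma$, we get $M(X_g,Y_g)\le\tau^4$.
- If $g=g_1\vee g_2$, then $X_g=X_{g_1}\cup X_{g_2}$ and $Y_g=Y_{g_1}\cap Y_{g_2}$. For $g=g_1\wedge g_2$, union and intersection are exchanged. In both cases $M(X_g\setminus B,Y_g\setminus B')\le2\tau$. We add to $B$ and $B'$ the sets given by Lemma 7.4.

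At the end, $\Pr[c\in B]\le2\varepsilon S$ and $\Pr[y\in B']\le3\varepsilon S$. Put $X=X_f\setminus B$ and $Y=Y_f\setminus B'$. From $1=h_X+h_{\Omega\setminus X}$ and (4),
$$\Pr[y\in Y]^{1/2}\le\tau+\Pr[c\notin X]^{1/2}.$$
So $\Pr[y\in Y]\le\Pr[c\notin X]+3\tau$, and therefore
$$\Pr[f(y)=0]\le\Pr[f(c)=0]+8\varepsilon S.$$
Finally, $8\varepsilon\le2^{-5d}\le2^{-\eta D}$ for $\eta=1/(2+48L)$. ∎

### 7.4 Proof of Theorem 5.4

Let $\delta=\eta\gamma/5$, and let $c=c(u)$ for uniform $u$. For $\alpha\in(0,1]$, put $f_\alpha(z)=0$ if the marking of $\Sigma'_{\ge\alpha}$ with the facts $E_z$ has a conflict, and $f_\alpha(z)=1$ otherwise.

The fact $P_i^\sigma$ is present exactly when the test $[z_i=\sigma]$ fails. By Lemma 7.1(4) and De Morgan's laws, $f_\alpha$ has a positive circuit of size $O(2^{3\delta k})$. Lemma 7.2 with $D=\lfloor\gamma k\rfloor$ gives, for large $k$ and all $\alpha$,
$$\Pr[f_\alpha(y)=0]\le\Pr[f_\alpha(c)=0]+2^{-\delta k}.\tag{8}$$

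(1) Write $I'(z)=\mathrm{Inc}(\Sigma'\cup E_z)$ and $I(z)=\mathrm{Inc}(\Sigma_k\cup E_z)$. By Lemma 7.1(1) and (2), $I'(z)\ge\alpha$ exactly when $f_\alpha(z)=0$. Integrating (8) over $\alpha\in(0,1]$ gives
$$\mathbb EI'(y)\le\mathbb EI'(c)+2^{-\delta k}.$$
On the other hand, $I(c)=0$ and $\mathbb EI(y)\ge1-2^{-k}$. So the mean error is at least
$$\tfrac12\,\mathbb EI'(c)+\tfrac12\big(1-2^{-k}-\mathbb EI'(y)\big)\ \ge\ \tfrac12-2^{-\delta k}.$$

(2) Choose $\alpha$ no larger than any weight of $\Sigma'$. By hypothesis and Lemma 7.1(1), $f_\alpha(c)=1$ always. By (8), $\Pr[f_\alpha(y)=0]\le2^{-\delta k}$. By Lemma 7.1(3), $\mathcal{UR}_\Sigma$ derives an empty clause from $\Sigma'\cup E_z$ only if $f_\alpha(z)=0$. ∎

## 8 Related and Future Work

□ **Succinctness of Horn-NC formulas.** Imaz [2] separated Horn-NC formulas exponentially from Horn clausal ones. Corollary 5.5 concerns the next step, from Horn-NC formulas to arbitrary formulas for the same Horn functions. Horn functions that need exponential size in every representation exist by counting. Ours have NC formulas of linear size. The first two cases of Theorem 4.3 adapt the Horn strengthenings and Horn upper bounds of Selman and Kautz [12].

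□ **Encodings for unit propagation.** The simulation of unit propagation by monotone circuits is due to Bessiere, Katsirelos, Narodytska and Walsh [9], and Lemma 7.1 is a non-clausal version of it. Gwynne and Kullmann [20] applied the simulation to systems of parity constraints. Kučera and Savický [11] proved exponential bounds for propagation-complete forms of Horn formulas and for unit-refutation-complete forms of q-Horn formulas. Their examples have linear-size encodings once fresh propositions are allowed.

□ **Monotone against general computation.** If $f$ is monotone, then $\neg f$ is semantically Horn, and Lemma 7.1 turns a Horn-NC encoding of $\neg f$ into a monotone circuit for $f$. Cavalar, Göös, Riazanov, Sofronova and Sokolov [10] give, for each $j$, a constant-depth monotone function on $N$ variables with monotone complexity $N^{\Omega(\log^jN)}$. They also give a logspace monotone function with monotone complexity $2^{N^{\Omega(1)}}$, which has formulas of size $N^{O(\log N)}$. These yield the earlier bounds quoted in the Introduction. By Theorem 4.3(3), no function with downward closed models gives a superpolynomial gap for a disjunction of a DNF and a CNF.

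□ **Sources of the method.** The gate-by-gate scheme of Lemma 7.2 is Razborov's [13], in the form used in [14], where rows and columns are discarded from rectangles. Sparse accepted inputs with bounded independence appear in Harnik and Raz [15] and in Cavalar, Kumar and Rossman [16]. The bounds of [16] and of Sheshadri [17] reach $2^{N^{1/2-o(1)}}$ and $2^{\Omega(\sqrt N)}$. Our application needs a linear exponent, with accepted words that clash pairwise and rejected evidence that falsifies $\Delta_k$, so we prove Lemma 7.2 directly.

The truncated density $h_X$ is in the spirit of pseudo-calibration [18]. A closely related truncation under bounded independence is used in [17]. Lemma 7.4 was suggested by the removal lemma of Friedgut and Regev [19]. Families of pairwise clashing words are known as unambiguous DNFs.

□ **Explicit bases and constants.** A random choice in Lemma 5.2 succeeds with probability $1-o(1)$, but we give no deterministic polynomial-time construction. Our constant $\delta$ is extremely small, so the theorem is asymptotic. Explicit bases with a reasonable constant remain to be found.

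## 9 Conclusions

The containment theorem of [1] cannot be extended from bases that are Horn after distributivity to bases that are Horn in meaning, even at the price of a subexponential rewriting. The worst-case cost is $2^{\Theta(s)}$. Fresh propositions, shared sub-formulas, renaming and any fixed mean error below $1/2$ leave it unchanged. Among disjunctions of a DNF and a CNF, the exponential cost begins exactly at widths two and three.

## 10 Proofs of Section 4

Interpretations are restricted to the propositions of the formula at hand.

**Proof of Proposition 4.2.** Let $\varphi$ be a formula of the base and $\omega$ a non-model of it. If no model contains $\omega$, take the clause $\bigvee_{Q\in\omega}\neg Q$. Otherwise, the intersection of the models containing $\omega$ is a model, so it contains some $P\notin\omega$. In that case take $P\vee\bigvee_{Q\in\omega}\neg Q$.

The chosen Horn clause follows from $\varphi$ and is false in $\omega$. These at most $2^s$ clauses are therefore equivalent to $\varphi$. Give them the weight of $\varphi$, and repeat for each formula. ∎

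**Proof of Theorem 4.3.**

*Case 1.* Distributing $\Delta$ over $\Gamma$ gives a CNF of size $O(s^2)$. Let $C$ be one of its clauses with at least two positive literals. For each positive literal $P$ of $C$, let $C_P$ consist of $P$ and the negative literals of $C$. If every $C_P$ were false in some model of $\varphi$, the intersection of those models would be a model falsifying $C$. So $\varphi$ entails some $C_P$, and we replace $C$ by it.

*Case 2.* For a formula $\psi$, let $\psi^\downarrow$ be true in exactly the subsets of models of $\psi$. Then
$$\varphi\ \equiv\ \varphi^\downarrow\wedge\bigwedge_P\big(P\vee(\varphi\wedge\neg P)^\downarrow\big).$$
The implication from left to right is clear. If $\omega$ satisfies the right side, then some model contains $\omega$, and for each $P\notin\omega$ some model contains $\omega$ and omits $P$. The intersection of these models is $\omega$.

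It remains to write each $\downarrow$-formula as a negative formula of size $O(s^2)$. The operation $\downarrow$ commutes with disjunction, and both $\varphi$ and $\varphi\wedge\neg P$ are equivalent to disjunctions of terms and one 2-CNF. For a term, $\downarrow$ gives $\bot$ if the term is inconsistent, and the conjunction of its negative literals otherwise.

For a 2-CNF $\psi$, no model contains $\omega$ exactly when $\psi\models\bigvee_{Q\in\omega}\neg Q$. So $\psi^\downarrow$ is the conjunction of the negative prime implicates of $\psi$. These have at most two literals, because resolution preserves that width.

*Case 3.* Obtain the negative DNF $\Delta^-$ from $\Delta$ by dropping inconsistent terms and then deleting positive literals. We have $\Delta\models\Delta^-$, and downward closure gives $\Delta^-\models\varphi$.

For each non-tautological clause $C=\bigvee_{P\in U}P\vee\bigvee_{Q\in V}\neg Q$ of $\Gamma$, put
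$$C^-=\bigvee_{Q\in V}\neg Q\ \vee\ \Delta^-[U:=0].$$
We claim that $\varphi\equiv\bigwedge_CC^-$, which is a negative formula of size $O(s^2)$.

Let $\omega\models\varphi$. If $V\not\subseteq\omega$, then $\omega\models C^-$. If $V\subseteq\omega$, then $\omega\setminus U$ is a model of $\varphi$ that falsifies $C$. It therefore satisfies $\Delta^-$, and again $\omega\models C^-$.

Conversely, a non-model $\omega$ of $\varphi$ falsifies $\Delta^-$ and some clause $C$. For that clause $V\subseteq\omega$ and $U\cap\omega=\emptyset$, so $\omega$ falsifies $C^-$. ∎

## References

[1] G. E. Imaz. The Possibilistic Horn Non-Clausal Knowledge Bases. arXiv preprint, November 2021.

[2] G. E. Imaz. The Horn Non-Clausal Class and its Polynomiality. arXiv:2108.13744, 2021.

[3] J. C. C. McKinsey. The decision problem for some classes of sentences without quantifiers. *J. Symbolic Logic* 8, 1943.

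[4] A. Horn. On sentences which are true of direct unions of algebras. *J. Symbolic Logic* 16, 1951.

[5] D. Dubois, J. Lang, H. Prade. Possibilistic logic. In *Handbook of Logic in Artificial Intelligence and Logic Programming*, vol. 3, 1994.

[6] E. Druk, Y. Ishai. Linear-time encodable codes meeting the Gilbert–Varshamov bound and their cryptographic applications. ITCS 2014.

[7] Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai. Cryptography with constant computational overhead. STOC 2008.

[8] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[9] C. Bessiere, G. Katsirelos, N. Narodytska, T. Walsh. Circuit complexity and decompositions of global constraints. IJCAI 2009.

[10] B. Cavalar, M. Göös, A. Riazanov, A. Sofronova, D. Sokolov. Monotone circuit complexity of matching. arXiv:2507.16105, 2025.

[11] P. Kučera, P. Savický. Bounds on the size of PC and URC formulas. *J. Artificial Intelligence Research* 69, 2020.

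[12] B. Selman, H. Kautz. Knowledge compilation and theory approximation. *J. ACM* 43, 1996.

[13] A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akademii Nauk SSSR* 281, 1985.

[14] A. Garg, M. Göös, P. Kamath, D. Sokolov. Monotone circuit lower bounds from resolution. *Theory of Computing* 16, 2020.

[15] D. Harnik, R. Raz. Higher lower bounds on monotone size. STOC 2000.

[16] B. Cavalar, M. Kumar, B. Rossman. Monotone circuit lower bounds from robust sunflowers. LATIN 2020.

[17] K. Sheshadri. Derandomized sunflowers with sharp independence and a square-root exponent for monotone circuits. arXiv:2608.07611, 2026.

[18] B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. FOCS 2016.

[19] E. Friedgut, O. Regev. Kneser graphs are like Swiss cheese. *Discrete Analysis*, 2018.

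[20] M. Gwynne, O. Kullmann. On SAT representations of XOR constraints. LATA 2014.
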